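# Can Style Codes Avoid Leaking Content? A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much content information a style encoding must carry when it is computed from a noisy sample. We work in the two-view model of Wang et al. (NeurIPS 2025), who state an $O(\delta)$ bound on this leakage at noise level $\delta$. For $\beta$-Hölder mixing and reconstruction error $\sigma$ with $\delta\lesssim\sigma\lesssim1$, we prove that the worst-case leakage of the best encoder is of order

$$\frac1{\sigma^2}\left(\frac{\delta^2}{\log(\sigma/\delta^\beta)}\right)^{\beta}.$$

The lower bound covers all randomized encoders and holds for exactly Gaussian data. When $\sigma\asymp\delta$, leakage $O(\delta)$ can therefore be guaranteed if and only if $\beta\ge3/2$. For infinitely smooth mixing, the leakage can be made smaller than every power of $\delta$. It generically cannot be made zero: every code that is independent of the content is then independent of the whole sample. We also derive matching bounds for information-regularized score matching.

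## 1 Introduction

Voice conversion and image editing combine the content of one sample with the style of another [5]. A useful style encoding has to do two things. Together with the content, it must describe its sample accurately. On its own, it should reveal nothing about that content.

Disentanglement is impossible without supervision or inductive bias [2]. Paired views supply enough supervision when the mixing is noiseless and invertible, and both requirements can then be met exactly [3, 4]. Wang et al. [1] extended this line of work to noisy mixing and diffusion models (DMs). They train a conditional DM while penalizing the mutual information between the style encoding of one view and a second, clean view. Under Lipschitz assumptions, their Theorem 4.2 states that the resulting content and style encodings share $O(\delta)$ information.

We ask how far this bound can be improved, by any encoder. A lower bound is delicate because the decoder knows the content. The encoder may therefore scramble the style in an arbitrary content-dependent way, and its output need not resemble the true style. We handle this by building a test for leakage out of the decoder itself. Our contributions are as follows.

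1. We prove that exact disentanglement is generically impossible at every positive noise level (Theorem 4.1).
2. We determine the minimax trade-off between leakage and reconstruction error up to constant factors, for every smoothness $\beta\ge1$ and all latent dimensions (Theorem 4.2). Versions of the lower bound hold for a single fixed model and for a noisy second view (Theorem 4.3).
3. We find the optimal order of the objective of [1] for $\beta<3/2$ (Theorem 4.4), and show that the $O(\delta)$ bound fails under Lipschitz assumptions alone.

Section 2 recalls conditional score matching and Section 3 sets up the problem. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2 Background: diffusion models

A DM [6] corrupts a sample $X\in\mathbb R^d$ into $X_t=e^{-t}X+\varsigma_tN_t$, where $\varsigma_t^2=1-e^{-2t}$ and $N_t$ is fresh standard Gaussian noise. A score estimator $\hat s$ conditioned on encodings $(\hat Z,S)$ has loss

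$$\mathcal E:=\frac1{T-t_1}\int_{t_1}^T\mathbb E\left\|\hat s(X_t,\hat Z,S,t)+\frac{N_t}{\varsigma_t}\right\|^2dt.$$

Every score estimator can be written as $\hat s=(e^{-t}\hat X_t-X_t)/\varsigma_t^2$ for a denoiser $\hat X_t$. Changing variables to the signal-to-noise ratio $\mu(t)=e^{-2t}/\varsigma_t^2$ gives

$$\mathcal E=\frac1{2(T-t_1)}\int_{\mu(T)}^{\mu(t_1)}\mathbb E\|\hat X_{t(\mu)}-X\|^2\,d\mu.\tag{1}$$

## 3 Content leakage in style codes

Let the content $Z\in\mathbb R^{d_Z}$ and the styles $G,G'\in\mathbb R^{d_G}$ be independent, with densities $p_Z,p_G,p_G$. Here $d_Z,d_G\ge1$ and $d=d_Z+d_G$. A bijection $f$ of $\mathbb R^d$ produces the clean views $\bar X=f(Z,G)$ and $\bar X'=f(Z,G')$. As in [1], one observes

$$X=\alpha\bar X+\delta N,\qquad X'=\alpha'\bar X'+\delta'N',$$

where $N,N'$ are independent standard Gaussians, $\alpha=\sqrt{1-\delta^2}$ and $\alpha'=\sqrt{1-\delta'^2}$. Unless stated otherwise $\delta'=0$, which is the setting of [1, Theorem 4.2]. The last $d_G$ coordinates of $f^{-1}$ form the *true style encoder* $g(\cdot)$.

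**Definition 3.1 (Leakage and distortion).** A *style code* is a random variable $S$, with values in a standard Borel space, drawn from a Markov kernel applied to $X$. Its *leakage* is $I(S;Z)$. It has *distortion at most* $\sigma$ if $\mathbb E\|\hat f(Z,S)-\bar X\|^2\le\sigma^2$ for some measurable decoder $\hat f$. We write $\mathcal L(\delta,\sigma)$ for the infimum of the leakage over codes with distortion at most $\sigma$.

The encoder and decoder may depend on the model, so a lower bound on $\mathcal L$ applies to every architecture and every amount of training data. When $\delta'=0$, the leakage equals $I(S;X')$, which is the style information regularizer of [1].

> **Example 1.** If $f$ is linear, then $g(X)=\alpha G+\delta g(N)$ has zero leakage. If $f(z,v)=(z,v+\sin z)$ and the latents are standard Gaussian, then $\mathbb E[g(X)\mid Z]=\alpha\sin Z-e^{-\delta^2/2}\sin(\alpha Z)$. In the second model the true encoder leaks, and the question is whether another encoder can repair it.

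For $\beta\ge1$, put $\ell=\lceil\beta\rceil-1$ and, using operator norms,

$$[h]_\beta:=\sum_{j=1}^{\ell}\|D^jh\|_\infty+\sup_{x\ne y}\frac{\|D^\ell h(x)-D^\ell h(y)\|}{\|x-y\|^{\beta-\ell}}.$$

In particular, $[h]_1$ is the Lipschitz constant of $h$.

**Definition 3.2 (Model class).** Fix $\lambda>1$. The class $\mathcal M_\beta$ consists of the models $(f,p_Z,p_G)$ with $[f]_\beta\le\lambda$, $[f^{-1}]_\beta\le\lambda$ and $\mathbb E\|\bar X\|^2\le\lambda d$. A model is *Gaussian* if both $(Z,G)$ and $\bar X$ have law $\mathcal N(0,I_d)$.

In a Gaussian model, $X$ is sub-gaussian and has a $1$-Lipschitz score at every noise level, as required in [1]. Below, $c,C$ denote positive constants that depend only on $(\beta,\lambda,d)$ unless indicated otherwise. They may change from line to line.

## 4 Theory: limits of multi-view disentanglement

We begin with zero leakage, then give the sharp rate, and finally return to the DM objective.

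### 4.1 Exact disentanglement

**Overview.** We show that the zero leakage of linear models is exceptional. The proof is in Appendix A.

Let $\mathcal F$ be the set of smooth bi-Lipschitz bijections of $\mathbb R^d$ whose derivatives of all positive orders are bounded. Give it the metric $\sum_{j\ge0}2^{-j}\min\{1,\|D^j(f-\tilde f)\|_\infty\}$. It is an open subset of a complete metric space, so Baire's theorem applies.

**Theorem 4.1.** *Let $p_Z$ and $p_G$ be everywhere positive. There is a dense $G_\delta$ set of $f\in\mathcal F$ with the following property. For all $\delta\in(0,1)$ and $\delta'\in[0,1)$, every style code with $I(S;Z)=0$ or $I(S;X')=0$ has $I(S;X)=0$.*

> **Intuition.** After averaging over the noise, the probability of any output of the encoder is an analytic function of the clean sample. Zero leakage requires this function to have the same average on every surface of constant content. Analytic functions are too rigid to adapt to local changes in these surfaces.

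Thus, generically, the regularizer of [1] vanishes only at codes that discard the sample.

### 4.2 The minimax leakage

**Overview.** We now determine how small the leakage can be made. The proofs are in Appendices B and C. Define

$$r_\beta(\delta,\sigma):=\frac1{\sigma^2}\left(\frac{\delta^2}{\log(\sigma/\delta^\beta)}\right)^\beta.$$

**Theorem 4.2.** *Let $\beta\ge1$. There are $c,C>0$ such that the following hold whenever $0<C\delta\le\sigma\le c$.*

*(i) Every model in $\mathcal M_\beta$ has $\mathcal L(\delta,\sigma)\le C\,r_\beta(\delta,\sigma)$. This bound is achieved by a code $S\in\mathbb R^{d_G}$ with decoder $f(Z,S)$.*

*(ii) Some Gaussian model in $\mathcal M_\beta$ has $\mathcal L(\delta,\sigma)\ge c\,r_\beta(\delta,\sigma)$.*

> **Intuition.** Put a small ripple in the mixing function, with frequency about $1/\sigma$ in the style direction and $\omega$ in the content direction. Smoothness allows it to change the law of the sample given the content by a relative amount $\omega^{-\beta}/\sigma$. A code with distortion $\sigma$ is too accurate to average this change away. The encoder can try to cancel it, but the noise damps any correction by $e^{-\omega^2\delta^2/2}$. Cancellation fails once $\omega\delta$ exceeds a constant times $\sqrt{\log(\sigma/\delta^\beta)}$. The optimal encoder cancels all lower frequencies by deconvolution.

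At distortion $\sigma=C\delta$, the minimax leakage is of constant order for $\beta=1$, and of order $\delta^{2\beta-2}/\log^\beta(1/\delta)$ for $\beta>1$. It is $O(\delta)$ exactly when $\beta\ge3/2$. For $f\in\mathcal F$, part (i) applies with every $\beta$, so the leakage decays faster than any power of $\delta$.

The hard model in part (ii) depends on $(\delta,\sigma)$, and its leakage is measured against a clean view. Both features can be removed, at some cost in the bound.

**Theorem 4.3.** *(i) There is a single Gaussian model in $\mathcal M_\beta$ such that, for all small $\delta$ and all $\sigma\in[\delta,\log^{-10}(1/\delta)]$,*

$$\mathcal L(\delta,\sigma)\ge\frac{c\,\delta^{2\beta}}{\sigma^2\log^{14\beta+14}(1/\delta)}.$$

*(ii) Let $d_Z=d_G=1$ and $\delta'\le1/2$. In the model of Theorem 4.2(ii), every code with distortion at most $\sigma$ satisfies*

$$I(S;X')\ge c\,r_\beta(\delta,\sigma)\,(\delta^\beta/\sigma)^{C\delta'^2/\delta^2}.$$

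In particular, the leakage remains at least a fixed power of $\delta$ when the two views are equally noisy. We do not claim that the logarithmic factor in (i) or the additional exponent in (ii) is sharp.

### 4.3 Consequences for diffusion models

**Overview.** We apply these bounds to the objective of [1, Section 4.2],

$$L_m:=\mathcal E+I(S;X').$$

Here $\hat Z$ is computed from $X'$, and $1-e^{-2t_1}=\delta$ as in [1, Appendix C]. The score estimator also sees $X_t$, so a small loss does not directly imply small distortion. Appendix D supplies the extra argument.

**Theorem 4.4.** *Let $1\le\beta<3/2$ and $1\le T\le\delta^{-1/2}$, and put*

$$L_*:=\frac{\delta^{\beta-1/2}}{\sqrt{T\log^\beta(1/\delta)}}.$$

*Fix $C_0>0$. The following hold for all sufficiently small $\delta$.*

*(i) Every model in $\mathcal M_\beta$ admits encoders and a score estimator with $L_m\le CL_*$.*

*(ii) There is a Gaussian model in $\mathcal M_\beta$ in which all encoders and score estimators with $\mathcal E\le C_0L_*$ have $I(S;X')\ge c(C_0)L_*$, where $c(C_0)>0$.*

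*For $\beta\ge3/2$, every model in $\mathcal M_\beta$ admits $L_m\le C\delta$.*

> **Intuition.** Distortion $\sigma\le\sqrt\delta$ costs about $\sigma^2/(\delta T)$ in score matching loss and forces leakage $r_\beta(\delta,\sigma)$. The value $L_*$ balances these terms. It is the worst-case optimal order of $L_m$, and in the hard model every minimizer leaks this much.

For Lipschitz mixing and $T\asymp\log(1/\delta)$, the optimal order is $\sqrt\delta/\log(1/\delta)$.

The bound $I(\hat Z^2;\hat G^1)=O(\delta)$ of [1, Theorem 4.2(i)] also fails as stated. Take the model of Theorem 4.3(i) with $\beta=1$, and let the encoder classes contain only the true encoders. The assumptions of [1] allow this choice. Then $\hat Z^2=Z$, and $\hat G^1=g(X)$ has distortion $O(\delta)$, since $\|f(Z,g(X))-\bar X\|\le\lambda^2\|X-\bar X\|$. Hence

$$I(\hat Z^2;\hat G^1)\ge c\log^{-28}(1/\delta).$$

The argument in [1] uses a triangle inequality for the Kullback–Leibler divergence, which does not hold in general. It appears in the proof of their Lemma B.1 and is reused for their Lemma C.4. Our results do not address the editability part of their theorem.

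## 5 Related works

**Disentangled representation learning.** The model, the objective and the question of how leakage scales with $\delta$ come from [1]. Noiseless paired views identify content [3] and, with an independence constraint, view-specific factors [4]. Identifiability results with observation noise [7, 8] recover the generative model, which our lower bounds already give to the encoder. Other approximate guarantees concern deviations from isometry [9] or from Jacobian orthogonality [10]. Boffi et al. [11] note that noise destroys the independence of non-orthogonal linear components. We know of no earlier noise-dependent leakage rate that is sharp over all encoders.

**Perfect privacy and ancillarity.** Zero leakage is known in information theory as perfect privacy. On finite alphabets, a nontrivial perfectly private code exists whenever the observation takes more values than the secret [12, 13]. None exists for a correlated scalar Gaussian pair [13]. Theorem 4.1 shows that, in our model, additional observed dimensions generically do not help. In statistical terms, it says that the family $\{p_{X\mid Z=z}\}$ is generically boundedly complete and so has no nontrivial ancillary statistic. See [14] for the existence problem for ancillaries, [15] for genericity of completeness in nonparametric classes, and [16] for higher-order approximate ancillarity.

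**Deconvolution and approximation.** Our encoder uses deconvoluting kernels [17], and hiding a perturbation at high frequency is standard in deconvolution lower bounds [18]. The logarithmic gain from estimating a band-limited approximation without bias parallels [19]. Lemma B.2 is an elementary estimate in the spirit of paralinearization [20]. Our hard models are built from conditional quantile maps, as in [21].

## 6 Conclusion

Observation noise forces accurate style codes to leak content, and we have determined the minimax amount. At the best order of distortion, leakage $O(\delta)$ requires $3/2$ derivatives. More smoothness gives faster decay, but generically never exact independence. Our results are at the population level and in fixed dimension, and the optimal encoder is randomized and uses $g$. The dependence on dimension and the cost of learning this encoder remain open.

## A Proof of Theorem 4.1

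In all appendices, $\varphi_\tau$ is the density of $\mathcal N(0,\tau^2I)$ and $P_\tau$ is convolution with it. The entire extension of $\varphi_\tau$ satisfies

$$|\varphi_\tau(x+iy)|=\varphi_\tau(x)\,e^{\|y\|^2/(2\tau^2)}.\tag{2}$$

### A.1 Main proof

Let $\mathcal U_n$ be the set of entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy $|u(x+iy)|\le e^{n\|y\|^2}$. Let $Q=Q_Z\times Q_G$ be a nondegenerate closed cube with rational vertices, and let $e$ be a coordinate vector or its negative. Define $\mathcal B(n,Q,e)$ as the set of $f\in\mathcal F$ for which some $u\in\mathcal U_n$ satisfies

$$\mathbb E\,u(f(z,G))=0\ \text{ for all }z\in\mathbb R^{d_Z},\qquad(\partial_eu)\circ f\ge1/n\ \text{ on }Q.\tag{3}$$

**Lemma A.1.** *Each set $\mathcal B(n,Q,e)$ is closed and has empty interior.*

There are countably many such sets, so the complement of their union is a dense $G_\delta$ set. Take $f$ in this complement, and let $S$ be independent of $Z$. For a measurable set $E$, put

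$$h(x)=\Pr(S\in E\mid X=x)-\Pr(S\in E),\qquad u(x)=(P_\delta h)(\alpha x).$$

By (2), $u\in\mathcal U_n$ for all large $n$. Moreover,

$$\mathbb E\,u(f(z,G))=\Pr(S\in E\mid Z=z)-\Pr(S\in E).$$

This vanishes almost everywhere, and hence everywhere by continuity. If $u$ were nonconstant, the second condition in (3) would hold for some $(n,Q,e)$, because $f$ is onto. So $u$ is constant, and the constant is zero. Gaussian convolution is injective on bounded functions, so $h=0$ almost everywhere. Thus $S$ is independent of $X$.

Now suppose that $S$ is independent of $X'$. If $\delta'>0$, divide the identity

$$\mathbb E\big[(1_E(S)-\Pr(S\in E))e^{i\xi\cdot X'}\big]=0$$

by the characteristic function of $\delta'N'$. It follows that $S$ is independent of $\bar X'$, as it also is when $\delta'=0$. Hence $S$ is independent of $Z$, and the previous case applies. ∎

### A.2 Proof of Lemma A.1

Suppose $f_j\to f$, with witnesses $u_j$ for (3). By Montel's theorem, a subsequence of the $u_j$ converges locally uniformly, together with its derivatives, to some $u\in\mathcal U_n$. By dominated convergence, $u$ is a witness for $f$. So the set is closed.

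Fix $f\in\mathcal F$ and a nonzero smooth $\chi:\mathbb R^d\to[0,1]$ supported in $Q$. For $t>0$, put

$$f_1(z,v)=\int f(z',v)\varphi_t(z-z')\,dz',\qquad f_2=f_1+t\chi e.$$

Then $f_2\to f$ as $t\to0$. It suffices to show that $f_2\notin\mathcal B(n,Q,e)$ for small $t$. Suppose instead that $u$ is a witness for $f_2$.

The map $f_1$ is entire in $z$. By (2), for real $x,y,v$,

$$\|f_1(x+iy,v)-f(x,v)\|\le[f]_1\,t\sqrt d\,e^{\|y\|^2/(2t^2)}.$$

So the imaginary part of $f_1(z,v)$ is locally bounded in $z$, uniformly in $v$. Hence $z\mapsto\mathbb E\,u(f_1(z,G))$ is entire. For real $z\notin Q_Z$ it equals $\mathbb E\,u(f_2(z,G))=0$, so it vanishes identically.

Cauchy's estimates give $\|D^2u\|\le C_n$ on $\mathbb R^d$. If $t<1/(nC_n)$, then $\partial_eu>0$ on the segment from $f_1(q)$ to $f_2(q)$ for every $q\in Q$. Therefore $u\circ f_2\ge u\circ f_1$, with strict inequality where $\chi>0$. Since $p_G>0$, we get $\mathbb E\,u(f_2(z,G))>0$ for some $z$, a contradiction. ∎

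## B Proof of Theorem 4.2(i)

### B.1 Main proof

The *spectrum* of a function is the support of its distributional Fourier transform. In each dimension, fix a Schwartz probability density $k$ with spectrum in the unit ball. One can take the normalized square of a real Schwartz function with spectrum in the ball of radius $1/2$.

Let $q=d_G+3$. On $\mathbb R^{d_G}$, let $R$ be the convolution of $k$ with the density proportional to $(1+\|v\|)^{-q}$. It has a finite second moment and spectrum in the unit ball. The inequality $1+\|v+h\|\le(1+\|v\|)(1+\|h\|)$ gives $R(v)\asymp(1+\|v\|)^{-q}$ and

$$\|D^jR(v+h)\|\le C_j(1+\|h\|)^qR(v)\qquad(j\ge0).\tag{4}$$

For $0<b\le1$, put $R_b=b^{-d_G}R(\cdot/b)$ and $F_s(x)=R_b(s-g(x))$. A code with density $s\mapsto F_s(\bar X)$ would have zero leakage. We will imitate it using only $X$.

Fix a real, even, smooth $\zeta$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $\Pi_\nu$ and $\Pi^\tau_\nu$ be the Fourier multipliers with symbols $\zeta(\xi/\nu)$ and $e^{\tau^2\|\xi\|^2/2}\zeta(\xi/\nu)$. Then $P_\tau\Pi_\nu^\tau=\Pi_\nu$. For a convolution operator $\mathcal T$ with kernel $h$, write

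$$\|\mathcal T\|_\nu=\int|h(y)|(1+\nu\|y\|)^q\,dy.$$

By (4), if $\nu\ge1/b$, then

$$|u|\le F_s\quad\Longrightarrow\quad|\mathcal Tu|\le C\|\mathcal T\|_\nu F_s.\tag{5}$$

We use two lemmas, proved in Sections B.2 and B.3.

**Lemma B.1.** *For all $\tau\ge0$ and $\nu>0$,*

$$\|\Pi^\tau_\nu-\Pi_\nu\|_\nu\le C\tau^2\nu^2e^{3\tau^2\nu^2},\qquad\|\Pi_\nu^\tau\|_\nu\le Ce^{4\tau^2\nu^2}.$$

**Lemma B.2.** *If $\nu\ge2\lambda/b$, then $|\Pi_\nu F_s-F_s|\le Cb^{-1}\nu^{-\beta}F_s$ everywhere.*

Put $\tau=\delta/\alpha\le2\delta$, so that $X/\alpha=\bar X+\tau N$. Let $\nu=\epsilon/\tau$ for a small constant $\epsilon$. Assume $b\ge C_1\tau$, where $C_1$ is large and is chosen after $\epsilon$. Define

$$\Lambda=\log(b/\tau^\beta)\ge\log C_1,\qquad\omega=\tau^{-1}\sqrt{\Lambda/8},\qquad K_s=\Pi_\omega^\tau F_s.$$

For large $C_1$ we have $\omega\ge\nu\ge4\lambda/b$.

We first check that $s\mapsto K_s(x)$ is a probability density. It is real, and $\int K_s\,ds=\Pi^\tau_\omega1=1$. The symbol of $\Pi^\tau_\omega-\Pi^\tau_\nu$ vanishes for $\|\xi\|\le\nu$, so

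$$K_s-F_s=(\Pi_\nu F_s-F_s)+(\Pi_\nu^\tau-\Pi_\nu)F_s+(\Pi_\omega^\tau-\Pi_\nu^\tau)(F_s-\Pi_{\nu/2}F_s).$$

We have $b^{-1}\nu^{-\beta}=\epsilon^{-\beta}e^{-\Lambda}$ and $e^{4\tau^2\omega^2}=e^{\Lambda/2}$. The two lemmas and (5) therefore give

$$|K_s-F_s|\le C\big(\epsilon^{-\beta}e^{-\Lambda}+\epsilon^2+\epsilon^{-\beta}e^{-\Lambda/2}\big)F_s\le F_s/2.$$

Hence $K_s\ge0$.

Draw $S$ from the density $s\mapsto K_s(X/\alpha)$. Given $(Z,G)$, its density is

$$P_\tau K_s(\bar X)=\Pi_\omega F_s(\bar X)=R_b(s-G)\big(1+O(b^{-1}\omega^{-\beta})\big),\tag{6}$$

uniformly in all variables. Put $\bar p(s)=\mathbb E\,R_b(s-G)$. Averaging (6) over $G$ gives $p_{S\mid Z}=\bar p\,(1+O(b^{-1}\omega^{-\beta}))$. Therefore

$$I(S;Z)\le\mathbb E\,D_{\rm KL}(p_{S\mid Z}\|\bar p)\le\mathbb E\,\chi^2(p_{S\mid Z}\|\bar p)\le Cb^{-2}\omega^{-2\beta}.$$

Equation (6) also gives $\mathbb E\|f(Z,S)-\bar X\|^2\le\lambda^2\mathbb E\|S-G\|^2\le Cb^2$.

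Choose $b$ to be a small constant multiple of $\sigma$, so that the distortion is at most $\sigma$. If $\sigma/\delta$ is large enough, then $b\ge C_1\tau$ and $\Lambda\ge\frac12\log(\sigma/\delta^\beta)$. The leakage is then at most $Cr_\beta(\delta,\sigma)$. ∎

### B.2 Proof of Lemma B.1

Put $a=\tau^2\nu^2$. After rescaling by $\nu$, the symbol of the difference is $(e^{a\|\xi\|^2/2}-1)\zeta(\xi)$. It is supported in $\|\xi\|\le2$, and its derivatives of order at most $q+d+1$ are bounded by $Cae^{3a}$. Integration by parts bounds its inverse Fourier transform by $Cae^{3a}(1+\|y\|)^{-q-d-1}$. This proves the first estimate. The second follows because $\|\Pi_\nu\|_\nu$ is a constant. ∎

### B.3 Proof of Lemma B.2

Fix $x$ and $s$. Put $v=(s-g(x))/b$ and $\langle y\rangle=1+\nu\|y\|$. Write

$$g(x+y)=g(x)+Ly+\pi(y)+\rho(y),\qquad\|\rho(y)\|\le C\|y\|^\beta.$$

Here $L=Dg(x)$ if $\beta>1$, and $L=0$ if $\beta=1$. The polynomial $\pi$ collects the Taylor terms of degrees $2,\dots,\ell$, and is zero if $\beta\le2$. Since $\nu\ge2\lambda/b\ge1$,

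$$\frac{\|Ly\|}b\le\langle y\rangle,\qquad\frac{\|\pi(y)\|}b\le C\nu^{-1}\langle y\rangle^\ell,\qquad\frac{\|\rho(y)\|}b\le Cb^{-1}\nu^{-\beta}\langle y\rangle^\beta.$$

Define

$$\tilde F(y)=b^{-d_G}\sum_{j=0}^\ell\frac1{j!}D^jR(v-Ly/b)\big[(-\pi(y)/b)^{\otimes j}\big].$$

By (4), deleting $\rho$ from $F_s(x+y)$ changes it by at most $Cb^{-1}\nu^{-\beta}\langle y\rangle^CF_s(x)$. Taylor expansion in $\pi(y)/b$ then produces $\tilde F(y)$, with error at most $C\nu^{-\ell-1}\langle y\rangle^CF_s(x)$. Since $\ell+1\ge\beta$ and $b\le1$,

$$|F_s(x+y)-\tilde F(y)|\le Cb^{-1}\nu^{-\beta}\langle y\rangle^CF_s(x).\tag{7}$$

Each function $y\mapsto D^jR(v-Ly/b)$ has spectrum in the ball of radius $\lambda/b\le\nu/2$. Multiplication by a polynomial does not enlarge the spectrum. Hence $\Pi_\nu\tilde F(0)=\tilde F(0)=F_s(x)$. Integrating (7) against the absolute value of the Schwartz kernel of $\Pi_\nu$ finishes the proof. ∎

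## C Proof of Theorems 4.2(ii) and 4.3

### C.1 Main proof

**Reduction to the plane.** Given a Gaussian model with $d_Z=d_G=1$, append independent standard Gaussian content and style coordinates on which $f$ acts as the identity. Write $Z=(Z_1,Z_-)$. If $S$ is a style code in the enlarged model, then $(S,Z_-)$ is a style code in the planar model, with no larger distortion. Also

$$I(S,Z_-;Z_1)=I(S;Z_1\mid Z_-)\le I(S;Z).$$

So it suffices to work in the plane.

**Ripples.** Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Fix a smooth $B:\mathbb R\to[0,1]$ that is supported in $[1/4,3/4]$ and equals $1$ on $[1/3,2/3]$. Take an interval $J=[z_0,z_0+w]\subset[0,1]$ and frequencies $1\le\kappa\le\omega$ with $\omega\ge1/w$. For a small constant $\eta\in(0,1)$, put

$$A(z)=B\Big(\frac{z-z_0}w\Big),\qquad\theta=\eta\kappa\omega^{-\beta},$$

$$W(z,y)=\eta\,\omega^{-\beta-1}A(z)B(y)\varphi(z)\varphi(y)\cos(\omega z+\kappa y).$$

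Define $a(z,y)$ and $\gamma(z,y)$ by

$$\Phi(a)=\Phi(z)+\frac{\partial_yW}{\varphi(y)},\qquad\Phi(\gamma)=\Phi(y)+\frac{\partial_zW}{\varphi(z)}.\tag{8}$$

Let $\Psi_1(z,y)=(a(z,y),y)$ and $\Psi_2(z,y)=(z,\gamma(z,y))$. The *ripple* with parameters $(J,\kappa,\omega)$ is the map $\Psi_1\circ\Psi_2^{-1}$.

**Lemma C.1.** *For small $\eta$, the ripple $f$ is a smooth diffeomorphism that preserves $\mathcal N(0,I_2)$ and is the identity outside $J\times[0,1]$. With constants independent of $\eta$,*

$$\|D^j(f^{\pm1}-\mathrm{id})\|_\infty\le C\eta\omega^{j-\beta}\quad(0\le j\le\ell+1),\qquad[f^{\pm1}-\mathrm{id}]_\beta\le C\eta,$$

$$|\partial_za-1|\le C\theta,\qquad\omega(z-a)=\theta\big[A(z)B(y)\sin(\omega z+\kappa y)+O(1/\kappa)\big].\tag{9}$$

We fix $\eta$ so that $[f^{\pm1}-\mathrm{id}]_\beta$ is a sufficiently small multiple of $\lambda-1$.

**Lemma C.2.** *There is $c_0\in(0,1)$ with the following property. Consider a planar Gaussian model whose mixing function agrees with a ripple on $J\times\mathbb R$, and write $\bar X=(H,Y)$. Let $S$ be a style code, let $\psi$ be measurable with $|\psi|\le1$, and put*

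$$\varepsilon=\mathbb E|\psi(S,Z)-e^{-i\kappa Y}|.$$

*Suppose that $w\ge\max\{\delta,\omega^{-1/4}\}$ and*

$$\max\{\varepsilon,\ 1/\kappa,\ \theta,\ (\omega\delta)^{-1/2}\}\le c_0w,\qquad e^{-\omega^2\delta^2/8}\le c_0\theta w.\tag{10}$$

*Then $I(S;Z)\ge c\,\theta^2w^2$. If the mixing function is the ripple itself, $w=1$ and $\delta'\le1/2$, then also $I(S;X')\ge c\,\theta^2e^{-C\delta'^2\omega^2}$.*

**Proof of Theorems 4.2(ii) and 4.3(ii).** Put $\Lambda=\log(\sigma/\delta^\beta)\ge1$ and use the ripple with

$$J=[0,1],\qquad\kappa=c_0/\sigma,\qquad\omega=C_1\sqrt\Lambda/\delta.\tag{11}$$

Then $\theta=\eta c_0C_1^{-\beta}e^{-\Lambda}\Lambda^{-\beta/2}\le c_0$, and $1/\kappa\le c_0$ once $\sigma\le c_0^2$. For a large constant $C_1$, we have $\kappa\le\omega$, $(\omega\delta)^{-1/2}\le c_0$ and $e^{-C_1^2\Lambda/8}\le c_0\theta$, uniformly in $\Lambda\ge1$. Since $\theta^2\asymp r_\beta(\delta,\sigma)$, Lemma C.2 shows that

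$$\varepsilon\le c_0\quad\Longrightarrow\quad I(S;Z)\ge c\,r_\beta(\delta,\sigma).\tag{12}$$

If $\hat f=(\hat f_1,\hat f_2)$ achieves distortion $\sigma$, then $\psi(s,z)=e^{-i\kappa\hat f_2(z,s)}$ has $\varepsilon\le\kappa\sigma=c_0$. This proves Theorem 4.2(ii). Theorem 4.3(ii) follows from the last assertion of the lemma, because $\delta'^2\omega^2=C_1^2\Lambda\delta'^2/\delta^2$. ∎

**Proof of Theorem 4.3(i).** For integers $1\le j\le n$, choose disjoint closed intervals $J_{nj}\subset[0,1]$ of length $w_n=n^{-3}/2$. This is possible because their total length is $\pi^2/12<1$. Let $f_{nj}$ be the ripple with parameters $(J_{nj},2^j,n^72^n)$, and put

$$f=\mathrm{id}+\sum_{n,j}(f_{nj}-\mathrm{id}).$$

The ripples act on disjoint rectangles. Thus $f$ is a Gaussian-preserving bijection, and its inverse is the analogous sum of inverses. Both series converge in $C^\ell$ by Lemma C.1. At any pair of points at most two summands contribute, so $[f^{\pm1}-\mathrm{id}]_\beta\le C\eta\le\lambda-1$. Hence the model belongs to $\mathcal M_\beta$.

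Given $\delta$ and $\sigma$, choose $n$ with $2^{-n}<\delta\le2^{1-n}$, and choose $\kappa=2^j$ in $(n^{-4}/(2\sigma),\,n^{-4}/\sigma]$. Since $\delta\le\sigma\le Cn^{-10}$, we have $1\le j\le n$ for large $n$. For this ripple and the same choice of $\psi$ as above,

$$\varepsilon\le n^{-4},\qquad1/\kappa\le Cn^{-6},\qquad\theta\le n^{-7},\qquad\omega\delta\ge n^7.$$

Also $\theta\ge\eta(n^72^n)^{-\beta}$. So the hypotheses of Lemma C.2 hold for large $n$, and

$$I(S;Z)\ge c\,\theta^2w_n^2\ge c\,\delta^{2\beta}\sigma^{-2}n^{-14\beta-14}.$$

Since $n\asymp\log(1/\delta)$, the claim follows. ∎

### C.2 Proof of Lemma C.1

Put $h_1=\partial_yW/\varphi(y)$ and $h_2=\partial_zW/\varphi(z)$. Each further derivative costs a factor of at most $C\omega$, so

$$\|D^jh_1\|_\infty\le C\theta\omega^{j-1},\qquad\|D^jh_2\|_\infty\le C\eta\omega^{j-\beta}.$$

The function $(z,h)\mapsto\Phi^{-1}(\Phi(z)+h)-z$ is smooth on $[0,1]\times[-0.1,0.1]$ and equals $h/\varphi(z)+O(h^2)$. By the chain rule, $a-z$ and $\gamma-y$ satisfy the same bounds as $h_1$ and $h_2$, respectively. Moreover,

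$$\frac{h_1}{\varphi(z)}=-\frac\theta\omega\big[A(z)B(y)\sin(\omega z+\kappa y)+O(1/\kappa)\big],\qquad h_1^2=O\Big(\frac{\theta}{\omega\kappa}\Big).$$

This proves (9).

Since $\kappa\le\omega$, each map $\omega\Psi_i(\cdot/\omega)$ is within $C\eta\omega^{1-\beta}$ of the identity in $C^{\ell+1}$. For small $\eta$, such maps are diffeomorphisms, and composition and inversion preserve this bound up to a constant. Scaling back gives the derivative estimates for $f^{\pm1}$. The increment of $D^\ell(f^{\pm1}-\mathrm{id})$ over a distance $t$ is then at most

$$C\eta\omega^{\ell-\beta}\min\{1,\omega t\}\le C\eta t^{\beta-\ell},$$

which gives the Hölder bound.

Finally, differentiating (8) yields

$$\varphi(a)\,\partial_za\,\varphi(y)=\varphi(z)\varphi(y)+\partial_z\partial_yW=\varphi(z)\varphi(\gamma)\,\partial_y\gamma.\tag{13}$$

Thus $\Psi_1$ and $\Psi_2$ pull $\mathcal N(0,I_2)$ back to the same measure, so $\Psi_1\circ\Psi_2^{-1}$ preserves it. ∎

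### C.3 Proof of Lemma C.2

Constants in this proof do not depend on $c_0$. The pair $(\bar X,X)$ is jointly Gaussian, and $S$ depends only on $X$. Hence

$$H\mid(X,Y,S)\ \sim\ \mathcal N(\alpha X_1,\delta^2).\tag{14}$$

The mixing function maps $J\times\mathbb R$ onto itself. So $Z\in J$ if and only if $H\in J$, and in that case $H=a(Z,Y)$.

Put $\nu=\sqrt{\omega/\delta}$, so that $\nu/\omega=1/(\nu\delta)\le c_0w$. With $k$ from Appendix B and $k_\nu(t)=\nu k(\nu t)$, define

$$V_s=k_\nu*\big(A\,\psi(s,\cdot)\big),\qquad U_s(z)=e^{-i\omega z}V_s(z).$$

Then $|U_s|=|V_s|\le1$ on $\mathbb R$. We use $U$ to distinguish the law of $(S,Z)$ from the product of its marginals.

**Step 1: the smoothed decoder still predicts the phase.** Given $(X,Y,S)$, the density of $Z$ on $J$ is

$$\varphi_\delta\big(a(z,Y)-\alpha X_1\big)\,\partial_za(z,Y).$$

By (9), deleting the factor $\partial_za$ changes this by $O(\theta)$ in $L^1(J)$. Replacing $a$ by $z$ changes it by at most $C\|a-z\|_\infty\|\varphi_\delta'\|_1\le C\theta/(\omega\delta)$. To see this, interpolate through the maps $z\mapsto z+t(a-z)$, $0\le t\le1$, whose derivatives are at least $1/2$. So the conditional densities of $Z$ and $H$ differ by $O(\theta)$ in $L^1(J)$.

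By (14), translating $H$ by $t$ changes its conditional density by $O(|t|/\delta)$ in $L^1$. It follows that

$$\mathbb E\big[A(H-t)\,|\psi(S,H-t)-e^{-i\kappa Y}|\big]\le\varepsilon+C\theta+C|t|/\delta.$$

Also $|A(H-t)-A(H)|\le C|t|/w\le C|t|/\delta$. Integrating against $k_\nu(t)$ gives

$$\mathbb E\big|V_S(H)-A(H)e^{-i\kappa Y}\big|\le\varepsilon+C\theta+\frac C{\nu\delta}\le Cc_0w.\tag{15}$$

**Step 2: Gaussian noise damps the test.** The function $V_s$ is bounded by $1$ and has spectrum in $[-\nu,\nu]$. By the classical Bernstein inequalities [22], it extends to an entire function, and for real $z,t$,

$$|V_s(z+it)|\le e^{\nu|t|},\qquad|V_s^{(j)}(z)|\le\nu^j.$$

For $\tau\ge\delta$, shift the contour in $P_\tau U_s$ by $-it$, where $t=\omega\delta^2/2$. Using (2) and $\nu\le\omega/2$, we obtain

$$\|P_\tau U_s\|_\infty\le e^{-\omega t+\nu t+t^2/(2\tau^2)}\le e^{-\omega^2\delta^2/8}.$$

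Let $Z^*\sim\mathcal N(0,1)$ be independent of $S$. Applying this bound with $\tau=\delta$ in (14), and with $\tau=1$, gives

$$|\mathbb E\,U_S(H)|\le c_0\theta w,\qquad|\mathbb E\,U_S(Z^*)|\le c_0\theta w.\tag{16}$$

**Step 3: the ripple shifts the mean of the test.** Put $M=\omega H+\kappa Y$. On $\{Z\in J\}$, (9) gives $|Z-H|\le C\theta/\omega$, and hence

$$\omega(Z-H)=\theta\big[A(H)B(Y)\sin M+O(1/\kappa+\theta)\big].$$

We also have $U_s'=-i\omega U_s+O(\nu)$ and $|U_s''|\le4\omega^2$. Taylor's theorem yields

$$U_S(Z)-U_S(H)=-i\theta A(H)B(Y)\sin M\;e^{-i\omega H}V_S(H)+O(c_0\theta w).\tag{17}$$

This identity also holds on $\{Z\notin J\}$. There $A(H)=0$, and both $Z$ and $H$ are at distance at least $w/4$ from the support of $A$. Since $\nu w\ge\omega^{1/4}$ and $k$ is Schwartz,

$$|U_S(Z)|+|U_S(H)|\le2\int_{|t|\ge\nu w/4}k\le C\omega^{-\beta-1}\le C\theta/\kappa\le Cc_0\theta w.$$

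Take expectations in (17) and use (15). Since $\operatorname{Re}(-i\sin M\,e^{-iM})=-\sin^2M$,

$$\operatorname{Re}\mathbb E[U_S(Z)-U_S(H)]=-\theta\,\mathbb E[A(H)^2B(Y)\sin^2M]+O(c_0\theta w).$$

The variables $H$ and $Y$ are independent standard Gaussians. For $\kappa\ge6$ and every $x$, we have $\int_{1/3}^{2/3}\sin^2(x+\kappa y)\,dy\ge1/12$. Thus the expectation on the right is at least $c_1w$ for an absolute constant $c_1>0$. Together with (16), this shows that for small $c_0$,

$$|\mathbb E\,U_S(Z)-\mathbb E\,U_S(Z^*)|\ge c_1\theta w/2.\tag{18}$$

So the laws of $(S,Z)$ and $(S,Z^*)$ are at total variation distance at least $c_1\theta w/4$. Pinsker's inequality gives $I(S;Z)\ge c\,\theta^2w^2$.

**Step 4: a noisy second view.** Now let the mixing function be the ripple with $w=1$, and write $\bar X'=(H',Y')$. By (13), the density of $Y'$ given $(Z,S)$ is $\varphi(y)+O(\theta)$. Equation (9) and one integration by parts in $y$ give

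$$\mathbb E[\omega(Z-H')\mid Z,S]=O\big(\theta(1/\kappa+\theta)\big).$$

Expanding $U_S$ about $Z$ then gives $|\mathbb E\,U_S(H')-\mathbb E\,U_S(Z)|\le Cc_0\theta$. For small $c_0$, (18) implies

$$|\mathbb E\,U_S(H')-\mathbb E\,U_S(Z^*)|\ge c_1\theta/4.$$

Put $\tau'=\delta'/\alpha'\le2\delta'$ and $\tilde U_s=\Pi^{\tau'}_{2\omega}U_s$. The spectrum of $U_s$ lies in $[-3\omega/2,-\omega/2]$, so $P_{\tau'}\tilde U_s=U_s$. Lemma B.1 in dimension one gives $|\tilde U_s|\le Ce^{16\tau'^2\omega^2}$.

The statistic $\tilde U_S(X_1'/\alpha')$ has mean $\mathbb E\,U_S(H')$ under the law of $(S,X')$. Under the product of the marginals, its mean is $\mathbb E\,U_S(Z^*)$. Pinsker's inequality completes the proof. ∎

## D Proof of Theorem 4.4

### D.1 Main proof

The lower bound uses the following lemma, proved in Section D.2.

**Lemma D.1.** *Consider a Gaussian model with $\delta\le1/4$ and $T\ge1$. Let $X^*$ be a conditionally independent copy of $X$ given $(Z,S)$. For each $\epsilon>0$ there is $C_\epsilon$ such that, for $\rho>0$,*

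$$C_\epsilon\delta T\mathcal E\le\rho^2\le\delta\quad\Longrightarrow\quad\Pr(\|X-X^*\|>\rho)\le\epsilon.$$

Suppose that $\beta<3/2$ and $\sigma^2\asymp\delta TL_*$. Then, uniformly over the allowed $T$,

$$\sigma^2/\delta=O(\delta^{1/4}),\qquad\sigma^2/\delta^2\ge c\,\delta^{\beta-3/2}\log^{-\beta/2}(1/\delta).$$

So Theorem 4.2 applies for small $\delta$, and $\log(\sigma/\delta^\beta)\asymp\log(1/\delta)$. It follows that

$$r_\beta(\delta,\sigma)\asymp L_*.\tag{19}$$

**Upper bounds.** Use the code of Theorem 4.2(i), the content encoding $\hat Z=Z$ read from the clean view, and the denoiser $\hat X_t=f(Z,S)$. Then $\mathbb E\|\hat X_t-X\|^2\le C\sigma^2$. Since $\mu(t_1)\le1/\delta$, (1) gives

$$L_m\le\frac{C\sigma^2}{\delta T}+Cr_\beta(\delta,\sigma).$$

For $\beta<3/2$, take $\sigma^2=\delta TL_*$ and apply (19). For $\beta\ge3/2$, take $\sigma=C\delta$ to obtain $L_m=O(\delta)$.

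**Lower bound.** Put $\epsilon=c_0/4$, $\rho^2=C_\epsilon C_0\delta TL_*$ and $\sigma=6\rho$. For small $\delta$ we have $\delta\le\rho\le\sqrt\delta$. Use the ripple (11), extended to dimension $d$ as in Section C.1. Let $X_Y$ be the coordinate of $X$ that corresponds to $Y$, and set

$$\psi(S,Z)=\mathbb E[e^{-i\kappa X_Y}\mid S,Z].$$

If $\mathcal E\le C_0L_*$, Jensen's inequality and Lemma D.1 give

$$\mathbb E|\psi(S,Z)-e^{-i\kappa Y}|\le\mathbb E|e^{-i\kappa X_Y^*}-e^{-i\kappa X_Y}|+\kappa\,\mathbb E|X_Y-Y|\le2\epsilon+\kappa\rho+2\kappa\delta\le c_0.$$

Apply (12) to the planar code $(S,Z_-)$, and then use (19). This yields $I(S;X')=I(S;Z)\ge c(C_0)L_*$. ∎

### D.2 Proof of Lemma D.1

Given $Z$, the second view is independent of $(X,X_t,S)$. So replacing $\hat Z$ by $Z$ cannot increase the optimal denoising error. Give the denoiser the unordered pair $\{X,X^*\}$ as well. Before it sees $X_t$, the sample is then uniform on two points at distance $D=\|X-X^*\|$.

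Let $m(u)$ be the minimum mean squared error for a uniform random sign observed in Gaussian noise at signal-to-noise ratio $u$. This function is positive and nonincreasing. The denoising error at ratio $\mu$ is at least $\mathbb E[\frac{D^2}4m(\mu D^2/4)]$. Since $\mu(T)\le1$, (1) gives

$$2T\mathcal E\ge\mathbb E\int_{D^2/4}^{\mu(t_1)D^2/4}m(u)\,du.$$

We have $\mu(t_1)-1=(1-2\delta)/\delta\ge1/(2\delta)$. On the event $\{\rho<D\le D_0\}$, the interval of integration starts at or below $D_0^2/4$. Its length is at least $\rho^2/(8\delta)$, a number that is at most $1$. Therefore

$$\Pr(\rho<D\le D_0)\le\frac{16\,\delta T\mathcal E}{m(D_0^2/4+1)\,\rho^2}.$$

Also $\mathbb ED^2\le2d$, so $\Pr(D>D_0)\le2d/D_0^2$. Choosing $D_0^2=4d/\epsilon$ and $C_\epsilon=32/\big(\epsilon\,m(D_0^2/4+1)\big)$ makes each probability at most $\epsilon/2$. ∎
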